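# How Much Memory Does Competitive Control with Delay Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the competitive ratio of online linear quadratic control with $d$ steps of feedback delay depends on the controller's memory. For a scalar unstable plant, the best ratio with $r$ real registers lies between $|A|^{(2+1/(r+1))d}$ and $|A|^{(2+1/r)d}$, up to constants independent of $d$ and $r$. The lower bound covers nonlinear, time-varying policies, and a linear periodic policy attains the upper bound. In higher dimensions the same law holds with $r$ divided by the number of dominant eigenvalues, up to a fixed number of registers and polynomial factors. Any fixed number of bits gives the same exponent as no memory at all. In contrast, disturbance predictions, even with 99% relative error, make the number of registers needed independent of the delay.

## I. INTRODUCTION

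A controller that sees the state $d$ steps late has $d$ of its own inputs in flight. When it sees the state move, it must work out how much of the movement it caused itself. We ask how much memory this takes. Our setting is the online Linear Quadratic Regulator (LQR), with dynamics $x_{t+1}=Ax_t+Bu_t+w_t$ and adversarial disturbances $w_t$.

For unstable plants, Yu, Shi, Chung, Yue and Wierman [1] showed that a myopic policy has competitive ratio $O(\|A^d\|^2)$, and that this order cannot be improved in general. Without predictions, their policy estimates the current state by
$$A^dx_{t-d}+\sum_{i=0}^{d-1}A^iBu_{t-1-i}.$$
The sum runs over a sliding window, so the policy stores all $d$ pending inputs.

The model of [1] grants this recall for free, which is why it can treat delayed states and delayed disturbances as the same information. Without recall they differ. If $B=I$ and $w_{t-d-1}$ is observed, then $u_t=-A^{d+1}w_{t-d-1}$ has the optimal order and stores nothing. If only states are observed, we show that memory determines the exponent of the ratio.

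### A. Contributions

For a scalar plant with $|A|>1$, the results are as follows, up to constant factors.

| Memory | Competitive ratio |
|---|---|
| Unlimited [1] | $\lvert A\rvert^{2d}$ |
| $r\ge1$ real registers | between $\lvert A\rvert^{2d+d/(r+1)}$ and $\lvert A\rvert^{2d+d/r}$ |
| None, or any fixed number of bits | $\lvert A\rvert^{4d}$, within a factor $d^2$ |
| $O(1)$ registers and predictions with relative error at most $\bar\epsilon<1$ | at most $\lvert A\rvert^{2d}$ |

The main result (Theorem 2) gives the trade-off in every dimension. In the scalar case it determines the memory needed for each exponent to within one register. It also shows that memory linear in $d$, as used in [1], is necessary to come within a constant factor of the best ratio. Theorems 5 and 6 give the last two rows in every dimension.

### B. Related work

Optimal competitive controllers without delay are constructed in [2], [3]. Delay is handled by enlarging the state in [4]. Pan et al. [5] prove upper and lower bounds exponential in the delay for online optimization with switching costs. None of these works restricts the controller's memory.

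The closest work is on periodic delayed feedback. Act-and-wait control [6] stabilizes delayed plants without a predictor, and it supplies the upper bound in Theorem 5. Zhou, Michiels and Chen [7] achieve fixed-time stabilization in three delay lengths without a predictor, and in any time above two delay lengths with one. These are constructions for the two extremes of memory. We know of no earlier lower bound on the competitive ratio or $\ell_2$ gain in terms of both delay and controller dimension.

Trade-offs between delay and data rate [8] limit the channel rather than the memory. Martins [9] shows that finite gain is impossible over a finite-rate channel. Theorem 5 has a similar flavor, but there observations and inputs are exact and the gain remains finite.

We borrow three ideas: the Borsuk–Ulam argument against continuous encodings [10], periodically resetting a predictor [11], and signaling through the plant with quantized inputs [12], [13].

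## II. MODEL

The state $x_t\in\mathbb R^n$ is zero for $t\le0$ and evolves by
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|w_t\|\le1.$$
The cost is $\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Q_fx_T$. We assume that $Q,R\succ0$, $Q_f\succeq0$, $(A,B)$ is stabilizable, and the spectral radius $\rho=\rho(A)$ exceeds one. We set $w_t=0$ outside $[0,T)$. The norm of a sequence is its $\ell_2$ norm.

Let $V$ be the real spectral subspace of the eigenvalues of modulus $\rho$, and let $\nu=\dim V$. Let $\gamma+1$ be the size of the largest Jordan block of these eigenvalues, so that $\|A^t\|=\Theta(t^\gamma\rho^t)$. Negative powers of $A$ are taken on $V$. The letter $C$ denotes constants that depend only on $A,B,Q,R,Q_f$.

### A. Delayed Information and Bounded Memory

Fix a delay $d\ge1$ and write $D=d+1$. A *policy with $r$ registers* has the form
$$u_t=g_t(\xi_t,o_t),\qquad \xi_{t+1}=f_t(\xi_t,o_t),\qquad \xi_t\in\mathbb R^r,\quad \xi_0=0,$$
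where $f_t$ is continuous and $g_t$ is arbitrary. Both may depend on $t$ and $T$. This class contains every linear time-varying controller of order $r$. Some regularity of $f_t$ is needed, since interleaving digits would pack any number of registers into one.

Without predictions, the observation is $o_t=x_{t-d}$. Hence
$$u_t\text{ and }\xi_{t+1}\text{ depend only on the }w_s\text{ with }s\le t-D.\tag{1}$$
With predictions, $o_t$ also contains $\hat w_{s|t}$ for $s\ge t-d$. As in [1], they satisfy
$$\|w_{t-d+i}-\hat w_{t-d+i|t}\|\le\epsilon_i\|w_{t-d+i}\|,\qquad 0\le\epsilon_i\le1.$$
Predictions appear only in Theorem 6.

### B. Competitive Ratio

Let Alg be the cost of the policy and Opt the least cost with $w$ known in advance. A family of policies, one for each $T$, is *$c$-competitive* if $\mathrm{Alg}\le c\,\mathrm{Opt}+\kappa$ on all instances, with $\kappa$ independent of $T$. Let $\mathrm{CR}_r(d)$ be the infimum of such $c$ over policies with $r$ registers and no predictions.

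## III. A CHECKPOINT POLICY

Suppose for now that $B=I$ and that we may store $N$ vectors. The obvious policy acts about once every $d/N$ steps and stores its pending inputs. A disturbance then waits up to $d/N$ extra steps for its correction, which multiplies the cost by about $\rho^{2d/N}$.

This wait can be halved. Between two consecutive inputs the plant runs freely, so one stored vector lets us interpret the observations at *both* ends of the gap. It therefore suffices to store the inputs in pairs.

Assume $N\le D$, replacing $N$ by $D$ otherwise. For $j\in\mathbb Z$, define checkpoints and midpoints
$$t_j=\lfloor jD/N\rfloor,\qquad s_j=\lfloor(t_j+t_{j+1})/2\rfloor.$$
Round $j\ge0$ starts with stored vectors $\beta_{j-N+1},\dots,\beta_j$, initially zero. It has three instructions.

1. On reading $x_{s_j}$, replace $\beta_{j-N+1}$ by
$$\alpha_j=x_{s_j}-\sum_{i=j-N+1}^{j}A^{s_j-t_i}\beta_i.$$
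2. On reading $x_{s_j+1}$, apply the input $-A^{D+1}\alpha_j$.
3. On reading $x_{t_{j+1}}$, compute
$$\beta_{j+1}=x_{t_{j+1}}-\sum_{i=j-N+2}^{j}A^{t_{j+1}-t_i}\beta_i.$$
Apply the input $-A^D(\beta_{j+1}-A^{t_{j+1}-s_j}\alpha_j)$, and replace $\alpha_j$ by $\beta_{j+1}$.

Instructions that fall on the same step are executed in order and their inputs are added. All other inputs are zero. The policy is linear and periodic, and it uses $nN$ registers.

**Proposition 1.** *For any $A$ and $B=I$, the checkpoint policy satisfies*
$$\|x\|\le\sum_{i=0}^{d+p}\|A^i\|\,\|w\|,\qquad p=\Big\lfloor\frac{\lceil D/N\rceil}{2}\Big\rfloor\le\frac d{2N}+\frac12.$$

## IV. PERFORMANCE BOUNDS

Our main result is that nonlinear policies cannot make essentially better use of their memory. We state the general bound first, and then treat one-dimensional systems, finite memories and predictions.

**Theorem 2 (Main result).** *There are constants $C$ and $r_0$, depending only on the system, such that for all integers $d,N\ge1$,*
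$$\mathrm{CR}_r(d)\ge C^{-1}d^{-6\gamma}\rho^{2d+d/N}\qquad\text{if }r<\nu N,$$
$$\mathrm{CR}_r(d)\le C\,d^{2\gamma}\rho^{2d+d/N}\qquad\text{if }r\ge\nu N+r_0.$$
*A linear periodic policy attains the upper bound. If $\nu=n=\operatorname{rank}B$, one may take $r_0=0$.*

When $\gamma=0$, the best ratio with unlimited memory is $\Theta(\rho^{2d})$. Solving the two bounds for $N$ gives the memory needed to approach it.

**Corollary 2.1.** *Let $\gamma=0$ and $\Lambda>C$. The least $r$ with $\mathrm{CR}_r(d)\le\Lambda\rho^{2d}$ satisfies*
$$\frac{\nu d\ln\rho}{\ln(C\Lambda)}-\nu\;\le\; r\;\le\;\frac{\nu d\ln\rho}{\ln(\Lambda/C)}+\nu+r_0.$$

For large $r$ and $\Lambda$, this reads $r\ln\Lambda\approx d\ln|\det A|_V|$. The right side is the logarithm of the volume expansion of the dominant modes during one delay.

### A. Proof Sketch for Theorem 2

The upper bound reduces to Proposition 1. For the lower bound, we first remove the additive constant $\kappa$. Complete proofs are in the appendix.

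**Lemma 3 (Cost and gain).**

*(a) A policy with $\|x\|+\|u\|\le G\|w\|$ on all instances is $CG^2$-competitive.*

*(b) Suppose that a family of policies without predictions is $c$-competitive, and put $G^2=Cc$ for a suitable $C$. For each $\delta>0$ there are a horizon and a disturbance history with the following property. If time is renumbered to start at the end of that history, every admissible continuation $w=(w_0,\dots,w_{3D-1})$ satisfies*
$$\Big(\sum_{t=0}^{3D-1}\big(\|x_{t+1}\|^2+\|Bu_t\|^2\big)\Big)^{1/2}\le G\|w\|+\delta.\tag{2}$$
*Moreover, $\|A^d\|\le G$.*

Suppose now that two disturbance sequences leave the same memory. The adversary can make one run look like the other by injecting the difference of the policy's own inputs. These inputs are at most about $G$ times the original disturbances, so the resulting states are at most about $G^2$ times as large. The adversary then stops just before a large correction arrives, and the mismatch grows unopposed for $d$ more steps.

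To quantify this, let $h_0,\dots,h_{D-1}\in V$, extend $h$ by zero, and define
$$H_\sigma=\Big(\sum_{s<\sigma}\|h_s\|^2\Big)^{1/2},\qquad \psi_\sigma=\sum_{s\ge\sigma}A^{\sigma-s}h_s.$$

**Lemma 4 (Splicing).** *Assume (2), and suppose that the continuations $h$ and $-h$ give the same memory $\xi_{2D}$. If $\|h\|$ and $\delta$ are small enough, then for $1\le\sigma\le D$,*
$$\|A^{2D-1}\psi_\sigma\|\le G(G+\|A^D\|)H_\sigma+G(1+\|A^\sigma\|)H_D+G\|A^D\psi_0\|+O(\delta).\tag{3}$$
*The smallness threshold and the constant in $O(\delta)$ depend only on $A,d,G$.*

We apply this to $N$ equally spaced impulses in $V$. If $r<\nu N$, the Borsuk–Ulam theorem gives a nonzero choice of impulses whose sign is forgotten. One of the inequalities (3) then forces $G^2\gtrsim\rho^{2d+d/N}$.

### B. One-Dimensional Systems

For $n=1$ we have $\nu=1$ and $\gamma=r_0=0$.

**Corollary 2.2.** *If $n=1$, then for all $d,r\ge1$,*
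$$C^{-1}|A|^{(2+\frac1{r+1})d}\le\mathrm{CR}_r(d)\le C|A|^{(2+\frac1r)d}.$$

In particular, the checkpoint policy with $r+1$ registers is as good, up to a constant factor, as every nonlinear policy with $r$ registers.

### C. Finitely Many Bits

Now let $\xi_t$ range over a finite set and allow arbitrary $f_t$ and $g_t$. The set may depend on $d$, but not on $T$. Let $\mathrm{CR}_{\rm fin}(d)$ be the infimum of the ratio over all such sets and policies.

**Theorem 5.** *For $d\ge n$,*
$$C^{-1}d^{-2-8\gamma}\rho^{4d}\le\mathrm{CR}_{\rm fin}(d)\le\mathrm{CR}_0(d)\le Cd^{4\gamma}\rho^{4d}.$$

A finite memory therefore squares the ratio, however large the memory is. The reason is that a competitive guarantee must hold at every scale of disturbance, while a finite memory must confuse two scales.

### D. Inexact Predictions

A policy could try to use the plant as memory, writing messages into its inputs and reading them $d$ steps later. Theorem 2 covers such policies. Intuitively, they fail because the policy does not know how much noise a message must survive. A prediction with relative error below one supplies this information.

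**Theorem 6.** *Suppose that $\epsilon_i\le\bar\epsilon<1$ for $d\le i\le d+2n$. There is a policy with $O(n)$ registers, independently of $d$, whose competitive ratio is at most*
$$C_{\bar\epsilon}\Big(1+\sum_{i=0}^{d-1}\epsilon_i\|A^{d-i}\|\Big)^2,$$
*where $C_{\bar\epsilon}$ depends only on the system and $\bar\epsilon$.*

Up to a constant factor, this is the guarantee that [1] obtains with full recall. Taking every $\epsilon_i=0.99$ changes only the constant in that guarantee. Yet for $\gamma=0$, it reduces the memory needed to achieve it from $\Theta(d)$ registers to $O(n)$.

## V. NUMERICAL EXAMPLE

Take $A=2$, $B=1$ and $d=23$. The table gives the largest state produced by a unit impulse arriving at the worst time. The values are exact, from the closed-loop formulas in Appendices B and E. The first column is act-and-wait, and the others are the checkpoint policy.

| Registers | 0 | 1 | 2 | 3 | 6 | 12 | 24 |
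|---|---|---|---|---|---|---|---|
| Peak state | $2^{46}$ | $2^{35}$ | $2^{29}$ | $2^{27}$ | $2^{25}$ | $2^{24}$ | $2^{23}$ |

No policy can guarantee a peak below $2^{23}$. The first register removes about half of the excess in the exponent.

## VI. CONCLUDING REMARKS

With $r$ registers, the competitive ratio grows with the delay at exponent $2+\nu/r+O(r^{-2})$ in base $\rho$, and crude predictions remove the excess over $2$. Our bounds leave a gap of one register in the scalar case. They also do not determine how the smaller unstable eigenvalues contribute to $r_0$. Randomized policies, singular $Q$, and predictions that do not reach the present step remain to be studied.

## APPENDIX

Throughout, fix $\theta=Cd^\gamma\ge1$ such that
$$\|A^t\|\le\theta\rho^t,\qquad\|(A|_V)^{-t}\|\le\theta\rho^{-t}\qquad(0\le t\le2D).$$

### A. Proof of Lemma 3

(a) Along the offline optimum, $w_t=x^*_{t+1}-Ax_t^*-Bu_t^*$. Since $Q,R\succ0$, we get $\sum_{t\le T-2}\|w_t\|^2\le C\,\mathrm{Opt}$. Thus $\mathrm{Alg}\le CG^2\|w\|^2\le CG^2(\mathrm{Opt}+1)$.

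(b) A stabilizing undelayed feedback shows that $\mathrm{Opt}\le C\|w\|^2$. For $t\le T-1$, define
$$\Phi_t=\sup_w\sum_{s<t}\big(\|x_{s+1}\|^2+\|Bu_s\|^2-G^2\|w_s\|^2\big).$$
Padding a history with zeros and using competitiveness gives $\Phi_t\le C\kappa$. Also, $\Phi_0=0$, and appending a zero shows that $\Phi_t$ is nondecreasing.

For large $T$, some $t$ therefore has $\Phi_{t+3D}-\Phi_t\le\delta^2/2$. Choose a history whose value is within $\delta^2/2$ of $\Phi_t$. Any continuation adds at most $\delta^2$ to this value, which proves (2).

Finally, compare the impulses $w_0=\pm a$ for a unit vector $a$. By (1), their states at time $D$ differ by $2A^da$. Hence $\|A^d\|\le G+\delta$ for every $\delta>0$. ∎

### B. Proof of Proposition 1

Let $\omega(s,t)=\sum_{s\le i<t}A^{t-1-i}w_i$. We show by induction on $j$ that
$$\alpha_j=\omega(t_j,s_j),\qquad\beta_{j+1}=\omega(t_j,t_{j+1}).\tag{4}$$
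For $j<0$ all these quantities are zero.

An input applied on reading $x_t$ first enters $x_{t+D}$. Also, $t_i+D=t_{i+N}$ and $s_i+D=s_{i+N}$. So if (4) holds in round $i$, then:

- instruction 2 exactly cancels the disturbances in $[t_i,s_i)$, from time $s_{i+N}+1$ onward;
- instruction 3 exactly cancels those in $[s_i,t_{i+1})$, from time $t_{i+1+N}$ onward.

Assume (4) for all rounds before $j$. Inputs from rounds $j$ and later enter only after time $t_{j+1}$. Therefore
$$x_{s_j}=\omega(t_{j-N},s_j),\qquad x_{t_{j+1}}=\omega(t_{j+1-N},t_{j+1}).$$
Substituting these into instructions 1 and 3 gives (4) for round $j$.

Each $w_i$ thus contributes $A^{t-1-i}w_i$ to $x_t$ until it is cancelled, and nothing afterward. The largest exponent is at most $d+s_j-t_j$ for $i\in[t_j,s_j)$, and at most $d+t_{j+1}-1-s_j$ for $i\in[s_j,t_{j+1})$. Both are at most $d+p$. Young's convolution inequality completes the proof. ∎

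### C. Proof of Lemma 4

Let $(x^\pm,u^\pm)$ be the runs under $\pm h$, and put $v_t=B(u_t^+-u_t^-)$. By (1), $v_t=0$ for $t<D$.

*Truncated runs.* In both runs, replace $h_s$ by zero for $s\ge\sigma$. By (1), the inputs before time $D+\sigma$ do not change. At time $D+\sigma$, the states of the two truncated runs differ by
$$e_\sigma=2\sum_{s<\sigma}A^{D+\sigma-1-s}h_s+\sum_{t<D+\sigma}A^{D+\sigma-1-t}v_t.$$
Applying (2) to these runs gives
$$\|e_\sigma\|\le2GH_\sigma+2\delta,\qquad\Big(\sum_{t<D+\sigma}\|v_t\|^2\Big)^{1/2}\le2GH_\sigma+2\delta.\tag{5}$$
Direct subtraction gives
$$A^\sigma e_D-A^De_\sigma=2A^{2D-1}\psi_\sigma+Y,\qquad Y=\sum_{t=D+\sigma}^{2D-1}A^{2D+\sigma-1-t}v_t.\tag{6}$$

*The spliced run.* To bound $Y$, consider the disturbance
$$w_t=\begin{cases}-h_t,&t<D,\\ A(x_D^+-x_D^-)+v_D,&t=D,\\ v_t,&D<t<D+\sigma,\\0,&t\ge D+\sigma.\end{cases}$$
Since $A(x_D^+-x_D^-)=2A^D\psi_0$, (5) yields
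$$\|w\|\le H_D+2\|A^D\psi_0\|+2GH_\sigma+2\delta.$$
So $w$ is admissible when $\|h\|$ and $\delta$ are small.

By (1), this run uses the inputs $u_t^-$ for $t<2D$. The definition of $w$ then gives $x_t=x_t^+$ for $D<t\le D+\sigma$.

The memory at time $2D$ is $\xi_{2D}^-=\xi_{2D}^+$. At the times $2D\le t<2D+\sigma$, the policy reads $x^+_{D+1},\dots,x^+_{D+\sigma}$, and so it applies $u_t^+$. From time $D+\sigma$ to time $2D+\sigma$, this run therefore differs from the $+$ run only through the inputs at times $D+\sigma,\dots,2D-1$. Consequently,
$$x^+_{2D+\sigma}-x_{2D+\sigma}=Y.$$
Applying (2) to both runs gives
$$\|Y\|\le2GH_D+2G\|A^D\psi_0\|+2G^2H_\sigma+O(\delta).$$
Substituting this and (5) into (6) proves (3). ∎

### D. Proof of Theorem 2

**Lower bound.** Take a $c$-competitive family with $r<\nu N$, and let $G$ be as in Lemma 3(b). Put $\tau=\lfloor D/(2N)\rfloor$. If $\tau=0$, then $d/N<2$, and $G\ge\|A^d\|\ge\rho^d$ suffices. Assume that $\tau\ge1$.

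For $b=(b_0,\dots,b_{N-1})\in V^N$, set $b_N=0$ and define
$$\sigma_j=(2j+1)\tau,\qquad h_{\sigma_j}=b_j-A^{-2\tau}b_{j+1}\qquad(0\le j<N),$$
with $h$ zero elsewhere. These times lie in $[1,D-1]$. Telescoping gives $\psi_{\sigma_j}=b_j$ and $\psi_0=A^{-\tau}b_0$.

Give $V^N$ the norm $|b|=\max_j\rho^{-2\tau j}\|b_j\|$. Fix $\zeta>0$ so small that Lemma 4 applies on the sphere $|b|=\zeta$ for all small $\delta$.

The inputs before time $D$ do not depend on $b$, so $x_1,\dots,x_D$ are affine in $b$. The memory $\xi_{2D}$ is a continuous function of these states. The Borsuk–Ulam theorem says that a continuous map from a sphere about the origin of a $k$-dimensional normed space to $\mathbb R^r$, with $r<k$, identifies some antipodal pair. Hence some $b$ with $|b|=\zeta$ satisfies the hypothesis of Lemma 4.

Choose $j$ attaining the maximum in $|b|$, and let $\eta=\|b_j\|\ge\zeta$. For every $i$,
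$$\|b_i\|\le\rho^{2\tau(i-j)}\eta,\qquad\|h_{\sigma_i}\|\le2\theta\rho^{2\tau(i-j)}\eta.$$
Summing geometric series and using $(2N-1)\tau\le D-\tau$, we obtain
$$H_{\sigma_j}\le C\theta\rho^{-2\tau}\eta,\qquad(1+\|A^{\sigma_j}\|)H_D\le C\theta^2\rho^{D-\tau}\eta,\qquad\|A^D\psi_0\|\le\theta\rho^{D-\tau}\eta.$$
Also, $\|A^{2D-1}b_j\|\ge\theta^{-1}\rho^{2D-1}\eta$ and $\|A^D\|\le\|A\|G$.

Insert these bounds into (3) at $\sigma=\sigma_j$, divide by $\eta$, and let $\delta\to0$ with $\zeta$ fixed. With $y=G\rho^{-D-\tau}$, the result is
$$1\le C(\theta^2y^2+\theta^3y).$$
Thus $y\ge1/(C\theta^3)$. Since $2\tau\ge D/N-2$ and $G^2=Cc$, the lower bound follows.

**Upper bound.** If $\nu=n=\operatorname{rank}B$, use a right inverse of $B$ and apply Proposition 1. The identity $Bu_t=x_{t+1}-Ax_t-w_t$ bounds the inputs, and Lemma 3(a) gives the claim.

In general, let $z$ be the spectral component of $x$ for the eigenvalues of modulus at least one. It satisfies
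$$z_{t+1}=A_uz_t+B_uu_t+\Pi_uw_t,$$
where $A_u$ is invertible and $(A_u,B_u)$ is controllable. Group time into blocks of $J=3n+1$ steps, and set $Z_j=z_{Jj}$ and $\bar A=A_u^J$. Then
$$Z_{j+1}=\bar AZ_j+U_j+W_j,\qquad\|W\|\le C\|w\|,\tag{7}$$
where $U_j$ is the net effect of the inputs in block $j$. The remaining component of $x$ is stable, so
$$\|x\|\le C(\|Z\|+\|u\|+\|w\|).\tag{8}$$

By controllability, the last $n$ inputs of a block can produce any $U_j$, and can be chosen linear in $U_j$. Put $\ell=\lceil d/J\rceil$. The vector $Z_{j-\ell}$ is observed fewer than $J$ steps before time $Jj$. One buffer holds it until then, and another holds $U_j$ during block $j$. With $2n$ extra registers we can therefore run any policy for the fully actuated system (7) with delay $\ell$.

Split (7) into its $\nu$ dominant coordinates and the rest. On the dominant part, the checkpoint policy with $N$ vectors has gain at most $Cd^\gamma\rho^{d+d/(2N)}$.

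For the rest, choose $\rho_1\in(1,\rho)$ above its spectral radius, and choose $N_1$ with $\rho_1^{1+1/(2N_1)}\le\rho$. The checkpoint policy with $N_1$ vectors has gain at most $C\rho^d$ on this part.

Finally, (7) bounds $U$ and hence $u$. By (8) and Lemma 3(a), the claim holds with $r_0=(N_1+2)n$. ∎

### E. Proof of Theorem 5

**Lower bound.** Suppose that there are $M$ memory states, and apply Lemma 3(b). Fix a unit vector $a\in V$, and take $\zeta>0$ small enough, in terms of $A$ and $d$, that all disturbances below are admissible.

Among the impulses $w_0=2^{-i}\zeta a$ with $0\le i\le M^D$, two give the same sequence $\xi_{D+1},\dots,\xi_{2D}$. By (1), they also give the same $\xi_D$. Label these runs $+$ and $-$, with impulse sizes $\eta$ and $\eta'\le\eta/2$. Let $v_t=B(u_t^+-u_t^-)$.

Fix $1\le s\le D$, and put $\Delta=x_s^+-x_s^-=(\eta-\eta')A^{s-1}a$. Modify the $-$ run by adding $\Delta$ to $w_{s-1}$ and $-A\Delta$ to $w_s$. Through time $s+d$, its states are those of the $-$ run, except that $x_s=x_s^+$.

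At time $s+d$, the policy therefore applies $u^+_{s+d}$ and moves to the memory state $\xi^+_{s+D}=\xi^-_{s+D}$. For the next $d$ steps it applies $u_t^-$. Hence
$$x_{s+2d+1}-x^-_{s+2d+1}=A^dv_{s+d}.$$
By (2), $\|A^dv_{s+d}\|\le CG\theta\rho^s\eta+2\delta$. If $\Pi$ is the spectral projection onto $V$, then
$$\|\Pi v_{s+d}\|\le CG\theta^2\rho^{s-d}\eta+O(\delta).$$

In the two original runs,
$$\Pi(x^+_{2D}-x^-_{2D})=(\eta-\eta')A^{2D-1}a+\sum_{s=1}^DA^{D-s}\Pi v_{s+d}.$$
The left side has norm at most $CG\eta+O(\delta)$. It follows that
$$\theta^{-1}\rho^{2d}\eta\le Cd\theta^3G\eta+O(\delta).$$
Since $\eta\ge2^{-M^D}\zeta$ independently of $\delta$, we conclude that $G\ge\rho^{2d}/(Cd\theta^4)$.

**Upper bound.** Use act-and-wait [6] with period $L=d+n$, in the coordinates of Appendix D. Choose matrices $K_l$ with
$$\sum_{l=0}^{n-1}A_u^{n-1-l}B_uK_l=-A_u^L,\qquad\|K_l\|\le C\theta\rho^d.$$
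For $t\in L\mathbb Z$ and $0\le l<n$, apply $u_{t+d+l}=K_lA_u^{-l}z_{t+l}$. Apply zero at all other times. This needs no registers.

Let $E$ be the norm of $w$ on $[t,t+L)$. No input acts during $[t,t+d)$, so $\|A_u^{-l}z_{t+l}-z_t\|\le CE$. The contribution of $z_t$ to $z_{t+L}$ cancels, leaving $\|z_{t+L}\|\le C\theta\rho^dE$. Within the period, the norms of $z$ and $u$ are at most $C\theta\rho^d(\|z_t\|+E)$. Summing squares over periods gives gain at most $C\theta^2\rho^{2d}$, and Lemma 3(a) applies. ∎

### F. Proof of Theorem 6

Here $C$ may also depend on $\bar\epsilon$. Put $S=1+\sum_{i<d}\epsilon_i\|A^{d-i}\|$. We use the block system (7), with all quantities of negative index equal to zero. Write
$$Z_j=\bar A^\ell Z_{j-\ell}+\Sigma_j+\Omega_j,$$
$$\Sigma_j=\sum_{i=j-\ell}^{j-1}\bar A^{j-1-i}U_i,\qquad\Omega_j=\sum_{s=J(j-\ell)}^{Jj-1}A_u^{Jj-1-s}\Pi_uw_s.$$
At time $Jj$ the policy chooses
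$$U_j=-\bar A(\bar A^\ell Z_{j-\ell}+\hat\Sigma_j+\hat\Omega_j),\tag{9}$$
with the two estimates constructed as follows.

*Estimating the disturbances.* Obtain $\hat\Omega_j$ by replacing each $w_s$ with its latest prediction. For $s\ge Jj-d$, that prediction is in the current observation. The fewer than $J$ remaining terms use $\hat w_{s|s+d}$ and are accumulated in one buffer. Minkowski's inequality gives
$$\|\hat\Omega-\Omega\|\le CS\|w\|.\tag{10}$$

*The channel.* Fix $\bar u$ with $\|B\bar u\|=1$. At each time $Jj\le t\le Jj+2n$, the policy sends a scalar $y_t$ by applying $u_t=y_t\bar u$. It later computes
$$(B\bar u)^\top(x_{t+1}-Ax_t-\hat w_{t|t+d}),$$
which differs from $y_t$ by at most $\epsilon_0\|w_t\|$. The last $n$ inputs of the block are chosen so that the net effect of all its inputs is exactly $U_j$.

Let $q=\lceil K\|A^d\|\rceil$, where $K\ge1$ is fixed below, and put
$$\mu_j=\frac{\|U_j\|}{q}+\frac{\epsilon_0}{1-\bar\epsilon}\max_{Jj\le t\le Jj+2n}\|\hat w_{t|Jj}\|.$$
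For these $t$ we have $(1-\bar\epsilon)\|w_t\|\le\|\hat w_{t|Jj}\|\le2\|w_t\|$. So each scalar is received with error at most $\mu_j$, and
$$\|\mu\|\le\|U\|/q+C\epsilon_0\|w\|.\tag{11}$$

*The code.* If $\mu_j=0$, send zeros. Otherwise, let $\lambda\in[\mu_j,2\mu_j)$ be an integer power of two. Round $qU_j/\lambda$ to a nearest integer vector. Its entries have magnitude at most $q^2$, so it equals $qk+k'$ for integer vectors $k,k'$ with entries of magnitude at most $q$. Send $8\lambda(1,k,k')$, padded with zeros.

The received word lies in the closed cube of half-side $\lambda$ around the sent word. As $(\lambda,k,k')$ varies, these cubes are disjoint. Indeed, for equal $\lambda$ their centers are at least $8\lambda$ apart in some coordinate, and for different $\lambda$ the intervals $[7\lambda,9\lambda]$ do not meet. The cubes accumulate only at the origin.

The map that equals $\lambda(qk+k')/q$ on each cube and zero at the origin is thus continuous on a closed set. By the Tietze extension theorem it extends to a continuous decoder on the whole space. Its output $\hat U_j$ satisfies
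$$\|\hat U_j-U_j\|\le\sqrt n\,\mu_j/q.\tag{12}$$
Every transmitted scalar has magnitude at most $16q\mu_j$.

*Estimating the pending inputs.* By time $Jj$, all blocks $i<j-\ell$ have been observed and decoded. With $j_0=\ell(\lfloor j/\ell\rfloor-1)$, set
$$\hat\Sigma_j=\sum_{i=j_0}^{j-1}\bar A^{j-1-i}U_i-\sum_{i=j_0}^{j-\ell-1}\bar A^{j-1-i}\hat U_i.$$
Two stored vectors suffice to maintain this. When $\ell\nmid j$, use
$$\hat\Sigma_j=\bar A\hat\Sigma_{j-1}+U_{j-1}-\bar A^\ell\hat U_{j-1-\ell}.$$
The second vector accumulates the exact weighted sum of the $U_i$ since the last multiple of $\ell$. When $\ell\mid j$, it is copied into $\hat\Sigma_j$ and cleared. Since $j-2\ell<j_0\le j-\ell$, Young's inequality gives
$$\|\hat\Sigma-\Sigma\|\le\sum_{i<2\ell}\|\bar A^i\|\,\|\hat U-U\|\le C\|A^d\|^2\|\hat U-U\|.\tag{13}$$

The policy stores these two sums, $Z_{j-\ell}$, $U_j$, $\mu_j$, the prediction buffer, one incoming word, and at most two decoded vectors awaiting use. That is $O(n)$ registers. All their updates are continuous, because rounding occurs only in the output map $g_t$.

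*The gain.* By (7) and (9),
$$Z_{j+1}=\bar A(\Sigma_j-\hat\Sigma_j+\Omega_j-\hat\Omega_j)+W_j,\qquad U_j=Z_{j+1}-\bar AZ_j-W_j.$$
Combine (10)–(13) and use $\epsilon_0\|A^d\|\le S$. Over any finite initial sequence of blocks,
$$\|Z\|+\|U\|\le CS\|w\|+CK^{-2}\|U\|,$$
with $C$ independent of $K$. Choose $K$ so that $CK^{-2}\le1/2$. Then $\|Z\|+\|U\|\le CS\|w\|$.

By (11), the messages have total norm at most $Cq\|\mu\|\le CS\|w\|$. Hence $\|u\|\le CS\|w\|$, and (8) together with Lemma 3(a) completes the proof. ∎
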